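\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\alg}{\mathfrak{A}}

\title{Minimax-Optimal Exploration in\\ PAC Model-Free Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of timesteps on which a learner in a discounted MDP, following one trajectory without resets, fails to be $\epsilon$-optimal. We give a variant of Delayed Q-learning that stores $\tO(SA)$ numbers and for which this count is $\tO\big(SA\ln(1/\delta)/(\epsilon^2(1-\gamma)^3)\big)$ with probability $1-\delta$, for every $\epsilon\in(0,1/(1-\gamma)]$. Up to logarithmic factors, this matches the lower bound for all algorithms. In general MDPs the rate was previously known only for $\epsilon$ polynomially small in $1/S$, $1/A$ and $1-\gamma$.
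\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in an unfamiliar environment must sometimes behave badly in order to find out how to behave well. The sample complexity of exploration counts how often this happens. With $S$ states, $A$ actions, effective horizon $H=1/(1-\gamma)$ and accuracy $\epsilon$, the count is at least of order $SAH^3/\epsilon^2$ in the worst case, whatever the agent does \citep{lattimore2012}.

Model-free agents keep value estimates and no transition table, so their memory is nearly linear in $SA$. Delayed Q-learning \citep{strehl2006} has sample complexity $\tO(SAH^8/\epsilon^4)$, and \citet{oh2018} give the same bound for a version with a directed exploration bonus. Later work lowered this to $\tO(SAH^{5.5}/\epsilon^2)$, and reached the optimal rate when $\epsilon\le S^{-2}A^{-2}H^{-14}$ \citep{zhang2021}. The obstacle is that a model-free agent records a transition only through the value that it assigned to the next state at the time. When the values change, the record is out of date. Discarding it wastes samples, and keeping it adds bias.

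For a learner with a simulator, \citet{chen2026} overcome this obstacle by writing the value function in terms of a few differences between snapshots, refreshed at dyadic intervals. We use this decomposition inside Delayed Q-learning and prove that the resulting agent has sample complexity $\tO(SAH^3/\epsilon^2)$ for all $\epsilon\in(0,H]$, with no simulator and no additive term. To our knowledge no such guarantee was known even for model-based agents. The main new step is a deterministic inequality that controls the variances of the dyadic differences of an \emph{arbitrary} decreasing sequence of value functions. It is needed because an online agent cannot choose where its samples come from or in which order its values fall.

\section{Preliminaries}

\subsection{Markov decision processes}

An MDP $M=(\mathcal S,\mathcal A,P,R,\gamma)$ has $S$ states, $A$ actions and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$, so that $H=1+\gamma H$. Playing the pair $z=(s,a)$ produces a reward in $[0,1]$ with mean $R(z)$ and a next state with law $P_z$. Their joint law is unknown and depends only on $z$. Other reward ranges are handled by rescaling. For $f:\mathcal S\to\mathbb R$, we write $P_zf$ for the mean of $f$ under $P_z$. The value of a policy $\pi$ is $V^\pi$, and the optimal value is $V^*$.

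An algorithm $\alg$ generates a single trajectory $s_0,a_0,r_0,s_1,\dots$ from an arbitrary $s_0$. Let $\mathcal F_t$ be the history up to and including $s_t$, and let $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The value of the algorithm at time $t$ is $V^{\alg_t}(s_t)=\E_t\sum_{j\ge0}\gamma^jr_{t+j}$.

\subsection{Sample complexity}

We use the same criterion as \citet{oh2018}.

\begin{definition}[\citealp{kakade2003}]\label{def:sc}
An algorithm has sample complexity at most $\zeta=\zeta(\epsilon,\delta,S,A,\gamma)$ if, in every MDP with these parameters and from every initial state, with probability at least $1-\delta$ there are at most $\zeta$ timesteps $t\ge0$ with $V^{\alg_t}(s_t)<V^*(s_t)-\epsilon$.
\end{definition}

Some authors, including \citet{zhang2021}, replace $V^{\alg_t}$ by the value $V^{\pi_t}$ of the stationary policy in use at time $t$. We treat that version in Theorem~\ref{thm:stationary}. The notation $\tO$ hides powers of $\ln(2SAH/\epsilon)$, and in informal comparisons also the dependence on $\ln(1/\delta)$.

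\subsection{Previous sample complexity results}

Polynomial guarantees began with the model-based algorithms $E^3$ \citep{kearns2002} and R-max \citep{brafman2002}. MoRMax \citep{szita2010} achieves $\tO(SAH^6/\epsilon^2)$. \citet{lattimore2012} prove $\tO(S^2AH^3/\epsilon^2)$, and remove one factor of $S$ if each pair has at most two successors, known in advance. They also quote an unpublished bound $\tO(SAH^4/\epsilon^2)$ of Auer. The same paper proves that every algorithm has sample complexity $\Omega(SAH^3\epsilon^{-2}\ln(1/\delta))$ for nondegenerate parameters; in particular, $\epsilon/H$ and $\delta$ must be below small constants.

Among model-free methods, the bound $\tO(SAH^8/\epsilon^4)$ of \citet{strehl2006} and \citet{oh2018} was improved to $\tO(SAH^7/\epsilon^2)$ by \citet{dong2019}. The strongest results that we know are those of \citet{zhang2021}: $\tO(SAH^{5.5}/\epsilon^2)$ for all $\epsilon$, and $\tO(SAH^3/\epsilon^2)$ for $\epsilon\le S^{-2}A^{-2}H^{-14}$. For the related criterion of regret over $T$ steps, the optimal order $\sqrt{SAH^3T}$ is attained by \citet{he2021} with a model, after a burn-in of at least $S^3A^2H^4$ steps, and by \citet{ji2023} without a model, after $SAH^{13}$ steps.

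Optimal bounds over the whole range of accuracy are known in two other settings: for a model-based learner with episodic resets \citep{zhang2024}, and with a simulator, where even a model-free learner attains them \citep{chen2026}. These results do not bound the count in Definition~\ref{def:sc}.

\subsection{Dyadic snapshots}\label{sec:snap}

Variance-reduced methods estimate $P_zV$ by combining an accurate estimate for an old reference function with a cheap estimate of the change since then \citep{sidford2018,zhang2020,jin2024}. \citet{chen2026} keep one reference at each dyadic scale. If $V^0\ge V^1\ge\cdots$ are the successive value functions, then for example
\[
V^{11}=V^0-(V^0-V^8)-(V^8-V^{10})-(V^{10}-V^{11}).
\]
A difference spanning $2^\ell$ updates stays in use for $2^\ell$ updates, and only logarithmically many differences are in use at once. They also maintain the inequality $V^k(s)\ge R(s,a)+\gamma P_{s,a}V^k$ for all actions and use it to bound variances. We use both of these ideas.

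Their analysis caps the decrease of each state in each synchronous iteration, so that short differences are uniformly small, and it draws a prescribed number of samples from every pair. In our setting even a one-update difference can have height of order $H$, and a pair can receive any number of samples while a difference is in use.

\subsection{Delayed Q-learning}

Delayed Q-learning \citep{strehl2006} starts from the optimistic table $Q\equiv H$ and acts greedily. It forms a candidate value for a pair from a batch of $m$ visits, and accepts the candidate only if this lowers the entry by at least a fixed amount $\epsilon_1$. The number of accepted updates over the infinite run is therefore bounded. We keep the initialization, the greedy rule and the acceptance test, and we use the number of accepted updates as the clock for the snapshots.

\section{Dyadic Delayed Q-learning}

Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
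\begin{equation}\label{eq:param}
\epsilon_1=\frac{\epsilon}{16H},\qquad
L=1+\Big\lfloor\log_2\frac{SAH}{\epsilon_1}\Big\rfloor,\qquad
\iota=\Big\lceil16L+2\ln\frac1\delta\Big\rceil,\qquad
m=64^L\iota .
\end{equation}
The agent keeps a table $Q$, with $V(s)=\max_aQ(s,a)$, and the number $k$ of accepted updates. It also keeps snapshots $U_0\le U_1\le\dots\le U_L$, where $U_\ell$ is the function that $V$ was when $k$ was last a multiple of $2^\ell$. Since $k$ stays below $2^L$, we have $U_0=V$ and $U_L\equiv H$. Hence
\begin{equation}\label{eq:decomp}
R(z)+\gamma P_zV=H-\big(1-R(z)\big)-\gamma\sum_{\ell=0}^{L-1}P_z(U_{\ell+1}-U_\ell).
\end{equation}
To bound the left side from above, it suffices to bound $L+1$ means of nonnegative variables from below.

Each mean is estimated by a \emph{register}. A register receives numbers in $[0,H]$ and ignores all but the first $m$ since it was last emptied. It stores their count $n$. For each threshold $b\in\mathcal B=\{H2^{-i}:0\le i\le L\}$, it also stores the sum and the sum of squares of the truncated inputs $\min(X,b)$. These give the sample mean $\hat\mu_b$ and the unbiased sample variance $\hat\sigma_b^2$. The output of the register is $\low=0$ if $n\le1$, and otherwise
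\begin{equation}\label{eq:low}
\low=\max\Big\{0,\ \max_{b\in\mathcal B}\Big(\hat\mu_b-\hat\sigma_b\sqrt{2\iota/n}-4b\iota/n\Big)\Big\}.
\end{equation}
Truncation is a standard way to make an estimation error depend on the variance and not on the range \citep{bubeck2013}. \citet{pazis2016} use the median of means for that purpose in PAC exploration.

Every pair $z$ has a register $\mathsf R(z)$ for $1-R(z)$ and registers $\mathsf D_\ell(z)$ for $P_z(U_{\ell+1}-U_\ell)$, $0\le\ell<L$. Its candidate value is
\begin{equation}\label{eq:cand}
\widetilde Q(z)=\max\Big\{0,\ H-\low(\mathsf R(z))-\gamma\sum_{\ell=0}^{L-1}\low(\mathsf D_\ell(z))\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Dyadic Delayed Q-learning}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $S,A,\gamma,\epsilon,\delta$; set $\epsilon_1,L,\iota,m$ by \eqref{eq:param}
\STATE $Q\equiv H$;\quad $U_0,\dots,U_L\equiv H$;\quad $k\leftarrow0$;\quad all registers empty
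\FOR{$t=0,1,2,\dots$}
  \STATE Play $a_t\in\arg\max_aQ(s_t,a)$, breaking ties by a fixed rule; let $z=(s_t,a_t)$
  \STATE Observe $r_t$ and $s_{t+1}$
  \STATE Insert $1-r_t$ into $\mathsf R(z)$
  \STATE Insert $U_{\ell+1}(s_{t+1})-U_\ell(s_{t+1})$ into $\mathsf D_\ell(z)$, for $\ell=0,\dots,L-1$
  \IF{$Q(z)-\widetilde Q(z)\ge\epsilon_1$}
    \STATE $Q(z)\leftarrow\widetilde Q(z)$;\quad $k\leftarrow k+1$
    \FORALL{$\ell\ge0$ such that $2^\ell$ divides $k$}
      \STATE $U_\ell\leftarrow\max_aQ(\cdot,a)$;\quad empty $\mathsf D_\ell(z')$ for every pair $z'$
    \ENDFOR
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Update criteria}

An update is attempted at every visit. The agent never waits for $m$ samples, and the cap $m$ serves only to keep the counters and the union bounds finite. A register is emptied whenever its snapshots are refreshed. Its inputs are therefore values of a function that was fixed before they were drawn, so no union bound over value functions is needed.

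The algorithm stores $O(SAL^2)$ numbers, and it can be run in $O(L^2+A)$ arithmetic operations per step. To do so, tag each level-$\ell$ register with $\lfloor k/2^\ell\rfloor$ and treat it as empty when the tag is outdated. Likewise, write and tag $U_\ell(s)$ only when $V(s)$ first changes after a refresh, and read $V(s)$ in its place until then.

\subsection{Main theoretical result}

The following results are proved in Appendix~\ref{app}. Note that $L=O\big(\ln\frac{2SA}{\epsilon(1-\gamma)}\big)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Run Algorithm~\ref{alg:main} on any MDP, with any $\epsilon\in(0,\frac1{1-\gamma}]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\epsilon'\in[\epsilon,\frac1{1-\gamma}]$, the number of timesteps with $V^{\alg_t}(s_t)<V^*(s_t)-\epsilon'$ is at most
\[
C\,\frac{SA}{\epsilon'^{\,2}(1-\gamma)^3}\,L^7\Big(L+\ln\frac1\delta\Big).
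\]
\end{theorem}

Taking $\epsilon'=\epsilon$ and ignoring powers of $L$, this improves the theorem of \citet{oh2018} by a factor $H^5/\epsilon^2$ and the all-$\epsilon$ bound of \citet{zhang2021} by a factor $H^{2.5}$. It meets the lower bound of \citet{lattimore2012} in $S$, $A$, $\epsilon$, $\gamma$ and $\delta$.

As \citet{dann2017} observed in the episodic setting, a guarantee that is uniform in the accuracy gives a regret bound. Here it bounds the regret defined by \citet{he2021}, with no burn-in.

\begin{corollary}\label{cor:regret}
For any integer $T\ge1$, run Algorithm~\ref{alg:main} with $\epsilon=1/T$. With probability at least $1-\delta$,
\[
\sum_{t<T}\big(V^*(s_t)-V^{\alg_t}(s_t)\big)=O\Big(\sqrt{SAH^3\,T\,L^7\iota}\Big).
\]
\end{corollary}

For the stationary criterion we let the policy lag behind the table, adapting the delay phases of \citet{lattimore2012}. Put $q=\lceil HL\rceil$ and $t^-=q\max\{0,\lfloor t/q\rfloor-1\}$. Let $\pi_t$ be the greedy policy for the table at the start of step $t^-$. The \emph{lagged variant} of Algorithm~\ref{alg:main} plays $a_t=\pi_t(s_t)$ and is otherwise unchanged. It stores two additional policies.

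\begin{theorem}\label{thm:stationary}
For the lagged variant, with probability at least $1-\delta$, the number of timesteps with $V^{\pi_t}(s_t)<V^*(s_t)-\epsilon$ is
\[
O\Big(\frac{SAH^3L^7\iota}{\epsilon^2}+\frac{SAH^3L}{\epsilon}\Big).
\]
\end{theorem}

This is $\tO(SAH^3/\epsilon^2)$ for all $\epsilon\le1$ and at most $\tO(SAH^4/\epsilon^2)$ for all $\epsilon\le H$. So both sample complexity results of \citet{zhang2021} are also improved under their own criterion.

\section{Conclusion}

Up to logarithmic factors, the sample complexity of exploration in discounted MDPs is $SA/(\epsilon^2(1-\gamma)^3)$ over the whole nondegenerate range of accuracy, and a model-free agent attains it. Our contribution is theoretical and we report no experiments. The constants and the powers of $L$ have not been optimized. We leave open whether the factor $L^2$ in the memory can be removed, and whether the second term of Theorem~\ref{thm:stationary} is needed when $\epsilon>1$.

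\appendix
\section{Analysis}\label{app}

We first show that the registers are accurate and the values optimistic (Lemmas~\ref{lem:good} and~\ref{lem:opt}). We then bound the Bellman residual by a small multiple of a dispersion term, plus costs of bounded total (Lemmas~\ref{lem:var} and~\ref{lem:res}). The dispersion telescopes along the trajectory (Lemma~\ref{lem:ent}), and costs of bounded total allow only few bad timesteps (Lemma~\ref{lem:sum}). The only outside result needed, beyond textbook facts, is the following pair of concentration inequalities. The first is Bernstein's.

\begin{theorem}[{\citealp[Theorems 3 and 10]{maurer2009}}]\label{thm:mp}
Take $n\ge2$ i.i.d.\ variables in $[0,b]$ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ be their sample mean and $\hat\sigma^2$ their unbiased sample variance. For any $\iota>0$, with probability at least $1-4e^{-\iota}$,
\[
|\hat\mu-\mu|\le\sigma\sqrt{\frac{2\iota}{n}}+\frac{b\iota}{3n}
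\qquad\text{and}\qquad
|\hat\sigma-\sigma|\le b\sqrt{\frac{2\iota}{n-1}}.
\]
\end{theorem}

A subscript $t$, as in $Q_t$, $V_t$, $\widetilde Q_t$, $U_{\ell,t}$ and $k_t$, refers to the start of step $t$, and $z_t=(s_t,a_t)$. The lemmas allow any $\mathcal F_t$-measurable choice of $a_t$, so they cover the lagged variant too.

The entries of $Q$ stay in $[0,H]$, and each accepted update lowers one of them by at least $\epsilon_1$. So every run has at most $SAH/\epsilon_1<2^L$ accepted updates, and $Q_t$, $V_t$ and $U_{\ell,t}$ are nonincreasing in $t$. Write $b_0=H2^{-L}$. From \eqref{eq:param},
\[
b_0<\epsilon_1\le\tfrac1{16},\qquad 2^L>16SAH,\qquad L\ge5 .
\]

Let $V^k$ be the function $V$ after $k$ accepted updates. We repeat the last one as necessary, so that $V^k$ is defined for $0\le k<2^L$. A \emph{block of level} $\ell\in\{0,\dots,L\}$ is a subset of $\{0,\dots,2^L-1\}$ of the form $\{j2^\ell,\dots,(j+1)2^\ell-1\}$. The block of level $L$ is the \emph{root}. Every other block $I$ is the left or right half of its \emph{parent} $I'$, and we put
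\[
D_I=V^{\min I'}-V^{\min I}\ \ge0 .
\]
This is zero for left halves. While $k_t$ lies in the level-$\ell$ block $I$, we have $U_{\ell,t}=V^{\min I}$. If $\ell<L$, the register $\mathsf D_\ell(z)$ is empty at the beginning of that period and receives values of $D_I$ throughout it.

\begin{definition}
Let $\theta(n)=\iota/\max\{n,\iota\}$. Consider a register with count $n$ whose inputs are drawn from a law with mean $\mu$ and variance $\sigma^2$. It is \emph{accurate} if
\begin{equation}\label{eq:acc}
0\le\mu-\low\le20\sigma\sqrt{\theta(n)}+16(\mu+b_0)\theta(n).
\end{equation}
Let $G_t$ be the event that all registers are accurate at all moments up to the start of step $t$, and let $G=\bigcap_tG_t$.
\end{definition}

A register with $n\le1$ is always accurate. The events $G_t$ decrease with $t$, and $G_t\in\mathcal F_t$.

\begin{lemma}\label{lem:good}
$\Pr(G)\ge1-\delta/2$.
\end{lemma}

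\begin{proof}
First consider $n\ge2$ i.i.d.\ copies of $X\in[0,H]$ with mean $\mu$ and variance $\sigma^2$. Let $\mu_b$ and $\sigma_b^2$ be the mean and variance of $\min(X,b)$. Then $\mu_b\le\mu$, and $\sigma_b\le\sigma$ because truncation is $1$-Lipschitz. Suppose that the conclusions of Theorem~\ref{thm:mp} hold for $\min(X,b)$ for every $b\in\mathcal B$. Since $\sqrt{2\iota/(n-1)}\le2\sqrt{\iota/n}$ and $2\sqrt2+\frac13\le4$, they give
\begin{equation}\label{eq:perb}
0\le\mu_b-\Big(\hat\mu_b-\hat\sigma_b\sqrt{2\iota/n}-4b\iota/n\Big)\le3\sigma\sqrt{\iota/n}+8b\iota/n .
\end{equation}
This proves $\low\le\mu$. If $n\le\iota$, the upper bound in \eqref{eq:acc} follows from $\low\ge0$.

If $n>\iota$, put $\theta=\iota/n$ and $b^*=\mu+\sigma/\sqrt\theta$. Let $b$ be the least threshold that is at least $\min\{b^*,H\}$, so that $b\le2b^*+b_0$. If $b=H$ or $\sigma=0$, then $\mu_b=\mu$. Otherwise $b\ge b^*>\mu$, and the inequality $(X-b)_+\le(X-\mu)^2/(4(b-\mu))$ gives $\mu-\mu_b\le\sigma\sqrt\theta/4$. In both cases \eqref{eq:perb} yields
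\[
\mu-\low\le\big(\tfrac14+3+16\big)\sigma\sqrt\theta+16\mu\theta+8b_0\theta ,
\]
which implies \eqref{eq:acc}.

Now fix a pair $z$ and a non-root block $I$. The first $t$ with $k_t\in I$ is a stopping time. If it is finite, the history at that time determines $D_I$. Conditionally on that history, the successors observed at subsequent visits to $z$ are i.i.d.\ with law $P_z$, where we append independent draws if there are only finitely many visits. During block $I$ the register's inputs are the values of $D_I$ on an initial segment of this sequence. The register $\mathsf R(z)$ is treated in the same way from time $0$. There are fewer than $2^{L+1}$ such sequences for each pair. A union bound over pairs, sequences, thresholds and counts $n\le m$ gives
\[
\Pr(G^c)\le SA\cdot2^{L+1}(L+1)\,m\cdot4e^{-\iota}
\le8\cdot2^{9L}\iota e^{-\iota}
\le8\cdot2^{9L}e^{-\iota/2}
\le8\cdot2^{9L}e^{-8L}\delta\le\delta/2 . \qedhere
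\]
\end{proof}

The next lemma shows that the current value function and all snapshots dominate their Bellman backups, for every action.

\begin{lemma}\label{lem:opt}
On $G_t$, we have $V_u(s)\ge R(s,a)+\gamma P_{s,a}V_u$ for all $u\le t$ and all $(s,a)$. In particular $V_t\ge V^*$.
\end{lemma}

\begin{proof}
Let $z=(s,a)$. If $Q(z)$ was not updated before step $u$, then $Q_u(z)=1+\gamma H\ge R(z)+\gamma P_zV_u$. Otherwise it was last updated at some step $j<u$, from accurate registers. Comparing \eqref{eq:decomp} with \eqref{eq:cand} gives $Q_u(z)\ge R(z)+\gamma P_zV_j\ge R(z)+\gamma P_zV_u$. Since $V_u(s)\ge Q_u(z)$, the first claim follows. The second follows by iterating the Bellman optimality operator, which is a monotone contraction.
\end{proof}

We come to the main step. For a distribution $P$ on $\mathcal S$ and a function $F\ge0$, define the \emph{dispersion}
\[
h_P(F)=P\big[(\sqrt F-\sqrt{PF})^2\big].
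\]
The lemma below bounds the variance of each dyadic difference by a weight times a dispersion term, and the weights sum to only $\tO(H)$. It assumes nothing about the size or order of the decrements.

\begin{lemma}\label{lem:var}
Let $P$ be any distribution on $\mathcal S$, and let $H\ge V^0\ge V^1\ge\dots\ge V^{2^L-1}\ge0$ be any functions. For a block $J$ and $k\in J$, put
\[
F_{J,k}=V^{\min J}-V^k,\qquad c(k)=\sum_{J\ni k}h_P(F_{J,k}).
\]
There are numbers $\omega_I\ge0$, indexed by the non-root blocks, such that
\[
\Var_P(D_I)\le\omega_I\,\big(1+c(k)\big)\quad\text{for all }k\in I,
\qquad\text{and}\qquad
\sum_I\omega_I\le35HL^3 .
\]
Moreover, $\sum_IPD_I\le HL$.
\end{lemma}

\begin{proof}
Let $\nu_J=P(V^{\min J}-V^{\max J})$. This quantity is monotone under inclusion of blocks, and $PF_{J,k}\le\nu_J$ for $k\in J$. Over the blocks of any one level, the $\nu_J$ sum to at most $H$. Since $PD_I\le\nu_{I'}$ and $D_I=0$ for left halves, the last claim follows.

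Fix a non-root block $I$ and $k\in I$. Write $D=D_I$ and $\nu=\nu_{I'}$. We split $\Var_P(D)=P[(D-PD)^2]$ according to whether $D\le4\nu$.

\emph{Small values.} For $x\ge0$ and $0\le y\le\nu$,
\begin{equation}\label{eq:elem}
\min\{|x-y|,4\nu\}^2\le16\nu\,(\sqrt x-\sqrt y)^2 .
\end{equation}
Indeed, if $x\le4\nu$ then $(\sqrt x+\sqrt y)^2\le9\nu$, and if $x>4\nu$ then $(\sqrt x-\sqrt y)^2\ge\nu$. Now $D=F_{I',k}-F_{I,k}$, and all three functions have mean in $[0,\nu]$. On $\{D\le4\nu\}$ we have $|D-PD|\le4\nu$, and hence
\[
|D-PD|\le\sum_{J\in\{I,I'\}}\min\big\{|F_{J,k}-PF_{J,k}|,\,4\nu\big\}.
\]
Squaring and applying \eqref{eq:elem} gives
\begin{equation}\label{eq:small}
P\big[(D-PD)^2\one\{D\le4\nu\}\big]\le32\nu\,\big(h_P(F_{I,k})+h_P(F_{I',k})\big)\le32\nu\,c(k).
\end{equation}

\emph{Large values.} Put $\beta_J=4\nu_{J'}$ for non-root $J$, and $\beta_J=H$ for the root. Let $s$ be a state with $D(s)>4\nu$. Let $J$ be the largest block strictly containing $I$ for which $D(s)>4\nu_J$. It exists because $I'$ qualifies, and maximality gives $D(s)\le\beta_J$. Also $(D(s)-PD)^2\le D(s)^2$. Therefore
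\begin{equation}\label{eq:large}
P\big[(D-PD)^2\one\{D>4\nu\}\big]\le\sum_{J\supsetneq I}\beta_J\,P[\psi_J(D)],
\qquad\text{where }\psi_J(x)=x\one\{x>4\nu_J\}.
\end{equation}
For $j\in J$ define $g_J(j)=P[\psi_J(F_{J,j})]$. It lies in $[0,H]$ and is nondecreasing in $j$. We need two more properties of it, for $J\supsetneq I$.

First, $\psi_J(x+y)\ge\psi_J(x)+\psi_J(y)$ for $x,y\ge0$, and $F_{J,\min I}=F_{J,\min I'}+D$. So
\begin{equation}\label{eq:incr}
P[\psi_J(D)]\le g_J(\min I)-g_J(\min I').
\end{equation}
Second, wherever $F_{J,k}>4\nu_J\ge4PF_{J,k}$, we have $(\sqrt{F_{J,k}}-\sqrt{PF_{J,k}})^2\ge F_{J,k}/4$. So
\begin{equation}\label{eq:charge}
g_J(\min I)\le g_J(k)\le4h_P(F_{J,k})\le4c(k).
\end{equation}
Define
\[
\omega_I=32\nu_{I'}+4\sum_{J\supsetneq I}\beta_J\,\frac{g_J(\min I)-g_J(\min I')}{1+g_J(\min I)},
\]
which does not depend on $k$. By \eqref{eq:small}--\eqref{eq:charge}, $\Var_P(D)\le\omega_I(1+c(k))$.

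\emph{Sum of the weights.} The terms $32\nu_{I'}$ sum to at most $64HL$. For the others, fix $J$ and a level below that of $J$. As $I\subsetneq J$ ranges over this level, only right halves contribute, and their intervals $[\min I',\min I]$ are disjoint. Using $1-1/x\le\ln x$ and the monotonicity of $g_J$,
\[
\sum_I\frac{g_J(\min I)-g_J(\min I')}{1+g_J(\min I)}
\le\sum_I\ln\frac{1+g_J(\min I)}{1+g_J(\min I')}\le\ln(1+H)\le L .
\]
There are at most $L$ such levels. Over blocks of positive level, $\sum_J\beta_J\le H+8H(L-1)\le8HL$. Hence $\sum_I\omega_I\le64HL+32HL^3\le35HL^3$, because $L\ge5$.
\end{proof}

Returning to the algorithm, define the Bellman residual and the total dispersion at step $t$ by
\[
\rho_t=V_t(s_t)-R(z_t)-\gamma P_{z_t}V_t,\qquad
c_t=\sum_{\ell=1}^Lh_{P_{z_t}}(U_{\ell,t}-V_t).
\]
Both are $\mathcal F_t$-measurable. We always have $\rho_t\le H$, and Lemma~\ref{lem:opt} gives $\rho_t\ge0$ on $G_t$. Let $\Gamma=\sum_t\big(V_t(s_t)-Q_t(z_t)\big)$, which is zero when the actions are greedy.

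\begin{lemma}\label{lem:res}
Let $B=18000\,SAHL^5\iota$ and $\lambda\in(0,1]$, and put
\[
y_t=\one_{G_t}\,\big(\rho_t-2\epsilon_1-2\lambda-\lambda\gamma c_t\big)_+ .
\]
Then $\sum_ty_t\le B/\lambda+\Gamma$ on every run.
\end{lemma}

\begin{proof}
We first note that $Q_t(z)\le\widetilde Q_t(z)+\epsilon_1$ for all $t$ and $z$. This holds initially, and the acceptance test restores it after each insertion at $z$. The only other change to $\widetilde Q(z)$ comes from emptying registers. That replaces nonnegative outputs by $0$, so it cannot decrease $\widetilde Q(z)$.

Fix a run and a time $t$ at which $G_t$ holds. Let $e_R$ and $e_0,\dots,e_{L-1}$ be the errors $\mu-\low$ of the registers of $z_t$ at the start of step $t$. They are nonnegative, so by \eqref{eq:decomp} the second argument of the maximum in \eqref{eq:cand} is nonnegative. Thus
\begin{equation}\label{eq:rho}
\rho_t\le\big(V_t(s_t)-Q_t(z_t)\big)+\epsilon_1+e_R+\gamma\sum_{\ell<L}e_\ell .
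\end{equation}
A register with count $m$ has $\theta=64^{-L}$, $\sigma\le H/2$ and $\mu+b_0\le2H$. By \eqref{eq:acc}, all such registers together contribute at most $42(L+1)H8^{-L}\le b_0<\epsilon_1$ to \eqref{eq:rho}.

Now consider registers with count $n<m$. For the reward register, $\sigma\le\frac12$ and $\mu+b_0\le2$, so
\begin{equation}\label{eq:eR}
e_R\le42\sqrt{\theta(n)}\le\lambda+\frac{441}{\lambda}\,\theta(n).
\end{equation}
For each $z$, apply Lemma~\ref{lem:var} to $P_z$ and to the sequence $(V^k)$ of this run, and call the weights $\omega_I(z)$. They depend on the whole run, which is harmless because the present argument is pathwise. For $P=P_{z_t}$ we have $c(k_t)=c_t$, since the level-$0$ term vanishes. If $I$ is the level-$\ell$ block containing $k_t$, then \eqref{eq:acc} and the AM--GM inequality give
\begin{align}
e_\ell&\le20\sqrt{\omega_I(z_t)(1+c_t)\theta(n)}+16(P_{z_t}D_I+b_0)\theta(n)\notag\\
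&\le\frac\lambda L(1+c_t)+\frac{100L\,\omega_I(z_t)+16(P_{z_t}D_I+b_0)}{\lambda}\,\theta(n).\label{eq:el}
\end{align}
The first terms of \eqref{eq:eR} and \eqref{eq:el} contribute at most $2\lambda+\lambda\gamma c_t$ to \eqref{eq:rho}. So $y_t$ is at most $V_t(s_t)-Q_t(z_t)$ plus the sum of their last terms.

It remains to sum over $t$. For a given pair and block, each count $n<m$ occurs at no more than one visit, and the same is true of the reward register. Also
\[
\sum_{n<m}\theta(n)\le1+\iota+\iota\ln(m/\iota)\le5L\iota,
\qquad
\sum_I(P_zD_I+b_0)\le HL+2^{L+1}b_0\le2HL .
\]
Therefore
\[
\sum_ty_t\le\Gamma+\frac{5L\iota\cdot SA}{\lambda}\big(441+3500HL^4+32HL\big)\le\Gamma+\frac B\lambda .\qedhere
\]
\end{proof}

Next we show that the dispersion telescopes. The argument is an analogue of the law of total variance used by \citet{lattimore2012} and \citet{azar2013}, with an entropy in place of the square. Let $\phi(0)=0$, let $\phi(x)=x\ln(eH/x)$ on $(0,H]$, and let $\phi(x)=H$ for $x>H$. Define
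\[
\Phi_t=\sum_{\ell=1}^L\phi\big(U_{\ell,t}(s_t)-V_t(s_t)\big)\in[0,HL],\qquad
d_t=V_t(s_{t+1})-V_{t+1}(s_{t+1})\in[0,H].
\]
Each state's value falls by at most $H$ in total, so $\sum_td_t\le SH$.

\begin{lemma}\label{lem:ent}
On $G_t$,\quad $\gamma c_t\le\Phi_t-\gamma\E_t\Phi_{t+1}+L^2(\rho_t+\E_td_t)+1$.
\end{lemma}

\begin{proof}
The function $\phi$ is concave and nondecreasing with $\phi(0)=0$. Hence it is subadditive, and $\gamma\phi(x)\le\phi(\gamma x)$. Its tangent at $He^{-L}$ gives $\phi(x)\le Lx+He^{-L}$.

Let $F:\mathcal S\to[0,H]$ have mean $\mu=PF>0$. From $\ln x\ge2(1-x^{-1/2})$ we get the usual comparison between entropy and Hellinger distance:
\begin{equation}\label{eq:hell}
\phi(\mu)-P[\phi(F)]=P\big[F\ln(F/\mu)-F+\mu\big]\ge P\big[F-2\sqrt{F\mu}+\mu\big]=h_P(F).
\end{equation}
If $\mu=0$, both ends of \eqref{eq:hell} are zero.

Fix $\ell$, and write $F_t=U_{\ell,t}-V_t$ and $P=P_{z_t}$. The snapshot $U_{\ell,t}$ equals $V_u$ for some $u\le t$, so Lemma~\ref{lem:opt} gives $\gamma PU_{\ell,t}\le U_{\ell,t}(s_t)-R(z_t)$. Subtracting the identity $\gamma PV_t=V_t(s_t)-R(z_t)-\rho_t$ gives $\gamma PF_t\le F_t(s_t)+\rho_t$. Thus
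\[
\gamma\phi(PF_t)\le\phi(F_t(s_t))+\phi(\rho_t).
\]
Snapshots only decrease, so $F_{t+1}(s_{t+1})\le F_t(s_{t+1})+d_t$. Thus
\[
\E_t\phi(F_{t+1}(s_{t+1}))\le P[\phi(F_t)]+\E_t\phi(d_t).
\]
Combining these two bounds with \eqref{eq:hell} and the tangent bound,
\[
\gamma h_P(F_t)\le\phi(F_t(s_t))-\gamma\E_t\phi(F_{t+1}(s_{t+1}))+L(\rho_t+\E_td_t)+2He^{-L}.
\]
Now sum over $\ell=1,\dots,L$ and use $2LHe^{-L}=2L(2/e)^Lb_0\le1$.
\end{proof}

The last lemma is an exponential-moment bound in the style of Khasminskii's lemma. It lets us handle the whole infinite run at once.

\begin{lemma}\label{lem:sum}
Let $W_t\in[0,H]$ be $\mathcal F_t$-measurable and let $\xi_t\in[0,5H]$ be $\mathcal F_{t+1}$-measurable. Suppose that $W_t\le\E_t[\xi_t+\gamma W_{t+1}]$ for all $t$, and that $\sum_t\xi_t\le\Xi$ almost surely for a constant $\Xi$. Then for $p\in(0,1)$, with probability at least $1-p$,
\[
\sum_{t\ge0}W_t\le5H\Xi+22H^2\ln(2/p).
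\]
\end{lemma}

\begin{proof}
Let $f_t=11H-W_t\in[10H,11H]$. The hypothesis says that $\E_t[f_{t+1}+W_{t+1}/H-\xi_t]\le f_t$. We have $1+x\ge e^{x/2}$ on $[0,1]$ and $1-x\ge e^{-2x}$ on $[0,\frac12]$, so
\[
f_{t+1}+\frac{W_{t+1}}H-\xi_t
\ge f_{t+1}\Big(1+\frac{W_{t+1}}{Hf_{t+1}}\Big)\Big(1-\frac{\xi_t}{f_{t+1}}\Big)
\ge f_{t+1}\exp\Big(\frac{W_{t+1}}{22H^2}-\frac{\xi_t}{5H}\Big).
\]
Hence $f_t\exp\big(\sum_{j<t}\big(\frac{W_{j+1}}{22H^2}-\frac{\xi_j}{5H}\big)\big)$ is a supermartingale. By monotone convergence,
\[
\E\exp\Big(\sum_{t\ge1}\frac{W_t}{22H^2}\Big)\le1.1\,e^{\Xi/(5H)}.
\]
Markov's inequality gives $\sum_{t\ge1}W_t\le5H\Xi+22H^2\ln(1.1/p)$ with probability at least $1-p$. Finally, $W_0\le H\le22H^2\ln(2/1.1)$.
\end{proof}

We can now assemble the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon'\in[\epsilon,H]$, and take $\lambda=\epsilon'/(4HL^2)$ in Lemma~\ref{lem:res}. On $G_t$ we have $\rho_t\le2\epsilon_1+2\lambda+\lambda\gamma c_t+y_t$. Insert Lemma~\ref{lem:ent}, and use $\lambda L^2\le\frac12$ and $\rho_t\ge0$ to absorb the residual on the right. This gives, on $G_t$,
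\begin{equation}\label{eq:onestep}
\rho_t\le4\epsilon_1+6\lambda+2\lambda(\Phi_t-\gamma\E_t\Phi_{t+1})+2y_t+\E_td_t .
\end{equation}
Let $\Delta_t=V_t(s_t)-V^{\alg_t}(s_t)$. Since $V^{\alg_t}(s_t)=R(z_t)+\gamma\E_tV^{\alg_{t+1}}(s_{t+1})$, we have
\[
\Delta_t=\rho_t+\gamma\E_t[d_t+\Delta_{t+1}].
\]
Put $Z_t=\Delta_t-2\lambda\Phi_t-(4\epsilon_1+6\lambda)H$, so that $Z_t\le H$. By \eqref{eq:onestep} and $H=1+\gamma H$,
\[
Z_t\le\E_t[2y_t+2d_t+\gamma Z_{t+1}]\qquad\text{on }G_t .
\]
The value $V^{\alg_t}$ also averages over futures in which some register fails. We account for this by treating the first failure as one more cost. Set
\[
W_t=(Z_t)_+\one_{G_t}\in[0,H],\qquad
\xi_t=2y_t+2d_t+H\one_{G_t\setminus G_{t+1}}\in[0,5H].
\]
On $G_t$ we have $Z_{t+1}\le W_{t+1}+H\one_{G_t\setminus G_{t+1}}$, and off $G_t$ we have $W_t=0$. So $W_t\le\E_t[\xi_t+\gamma W_{t+1}]$ holds in both cases. By Lemma~\ref{lem:res}, on every run
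\begin{equation}\label{eq:Xi}
\sum_t\xi_t\le\frac{2B}\lambda+3SH+2\Gamma=O\Big(\frac{SAH^2L^7\iota}{\epsilon'}\Big)+2\Gamma .
\end{equation}
For Algorithm~\ref{alg:main}, $\Gamma=0$. Apply Lemma~\ref{lem:sum} with $p=\delta/(2L)$, noting that $\ln(2/p)\le\iota$ and $\epsilon'\le H$. With probability at least $1-\delta/(2L)$,
\begin{equation}\label{eq:sumW}
\sum_tW_t=O\big(SAH^3L^7\iota/\epsilon'\big).
\end{equation}
On $G$, Lemma~\ref{lem:opt} gives, for every $t$,
\begin{equation}\label{eq:gap}
V^*(s_t)-V^{\alg_t}(s_t)\le\Delta_t\le W_t+\frac{\epsilon'}{2L}+\frac\epsilon4+\frac{3\epsilon'}{2L^2}\le W_t+\frac{\epsilon'}2 .
\end{equation}
So every timestep with gap greater than $\epsilon'$ has $W_t>\epsilon'/2$. By \eqref{eq:sumW} there are $O(SAH^3L^7\iota/\epsilon'^{\,2})$ such timesteps.

There are at most $L$ values of the form $\epsilon'=2^i\epsilon\le H$ with $i\ge0$. By Lemma~\ref{lem:good} and a union bound, the conclusion holds for all of them with probability at least $1-\delta$. Any other $\epsilon'$ can be rounded down to one of these at the cost of a factor $4$. Since $\iota=O(L+\ln(1/\delta))$, the theorem follows.
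\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
On the event of Theorem~\ref{thm:main}, for each $x\in[\epsilon,H]$ at most $K/x^2$ timesteps have gap greater than $x$, where $K=O(SAH^3L^7\iota)$. No gap exceeds $H$. So the first $T$ gaps sum to at most
\[
T\epsilon+\int_\epsilon^H\min\{T,K/x^2\}\,dx\le1+2\sqrt{KT}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
The action $a_t$ is greedy for $Q_{t^-}$, and $V_t\le V_{t^-}$. Hence
\[
V_t(s_t)-Q_t(z_t)\le Q_{t^-}(z_t)-Q_t(z_t)\le\sum_{u=t^-}^{t-1}\|Q_u-Q_{u+1}\|_1 .
\]
Since $t-t^-<2q$ and $\sum_u\|Q_u-Q_{u+1}\|_1\le SAH$, we get $\Gamma\le2qSAH=O(SAH^2L)$ on every run. Follow the proof of Theorem~\ref{thm:main} with $\epsilon'=\epsilon$, using this bound in \eqref{eq:Xi}. With probability at least $1-\delta$, inequality \eqref{eq:gap} holds for all $t$ and
\begin{equation}\label{eq:sumWlag}
\sum_tW_t=O\big(SAH^3L^7\iota/\epsilon+SAH^3L\big).
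\end{equation}

Call $t$ \emph{stable} if $\pi_t=\pi_{t+1}=\dots=\pi_{t+q}$. The number of policy changes is at most the number of accepted updates. So at most $qSAH/\epsilon_1=O(SAH^3L/\epsilon)$ timesteps are not stable.

For $u\le t+q$ we have $u^-\le t$, so the policies $\pi_t,\dots,\pi_{t+q}$ are $\mathcal F_t$-measurable. At a stable time the agent is therefore certain to follow $\pi_t$ for the next $q$ steps, and
\[
|V^{\alg_t}(s_t)-V^{\pi_t}(s_t)|\le\gamma^qH\le e^{-L}H\le\epsilon/16 .
\]
By \eqref{eq:gap}, a stable time with $V^{\pi_t}(s_t)<V^*(s_t)-\epsilon$ has $W_t>\epsilon/4$. By \eqref{eq:sumWlag} there are $O(SAH^3L^7\iota/\epsilon^2+SAH^3L/\epsilon)$ such times. Adding the times that are not stable completes the proof.
\end{proof}

\end{document}
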